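# Robust Regulation of MIMO Systems: How Many Fractions Does an Internal Model Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a Bezout domain, the internal model that a robustly regulating controller must contain is described by one fraction. This article asks how many fractions are needed over other rings, when signal generators with the same robustly regulating controllers are identified. Provided that the robust regulation problem is solvable, the number does not depend on the plant. With complex coefficients, one fraction is always enough over $H^\infty$ and over the half-plane algebra, although neither ring is Bezout. Over the Callier–Desoer algebra there is no bound: the generator of periodic signals with $k$ pairwise incommensurate periods needs exactly $k$ fractions. There is no bound over the Wiener algebra either, even among generators that are handled by integral action. The lower bounds come from an $L^1$ non-inequality of Ornstein type.

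## 1. Introduction

Consider a plant $P$ and a controller $C$ in the feedback loop $e=y_r+Pu$, $u=Ce$. Stable transfer functions form an integral domain $\mathbf R$, and $P$ and $C$ are matrices over its field of fractions $\mathbf F$. The references are $y_r=\Theta y_0$, where the signal generator $\Theta$ is a matrix over $\mathbf F$ and $y_0$ is stable. A stabilizing controller is robustly regulating if it makes the error $e$ stable for all these references and all the plants it stabilizes.

By the internal model principle of Francis and Wonham (1975), such a controller has to reproduce the instability of $\Theta$. For rational functions this instability is summarized by one scalar, the largest invariant factor of the denominator of $\Theta$ (Vidyasagar, 1985). For general integral domains, the principle was proved by Laakkonen and Quadrat (2017) for single-input single-output plants and by Laakkonen (2017, 2022) for multi-input multi-output (MIMO) plants. It requires a stable solution $A,B$ of
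$$\theta I=A+BC\tag{1}$$
for every element $\theta$ of $\Theta$.

Laakkonen (2017) showed that the elements may be replaced by any generators of the fractional ideal $J$ that they span. One equation is therefore enough if $J$ is principal, which is always so over a Bezout domain. For principal $J$, Laakkonen (2022) reduces the model further to a stable denominator when a weakly coprime factorization exists. Both articles point out that $H^\infty$ and the algebra of Callier and Desoer (1978) are not Bezout, and conclude that the instability of some generators is not captured by one fraction. This is a statement about $J$. It leaves open whether a *controller* can tell the difference, since different fractional ideals may admit the same controllers.

This article asks how many equations (1) are needed to describe exactly the robustly regulating controllers, when the fractions may be chosen freely in $\mathbf F$. The main result, Theorem 3.1, shows that the two rings just mentioned behave in opposite ways. Over $H^\infty$, and also over the half-plane algebra, one equation always suffices. Over the Callier–Desoer algebra, the generators $1/(1-e^{-hs})$ of repetitive control (Hara et al., 1988) need one equation for each class of commensurate periods. Lemma 3.2 replaces the sufficient condition in terms of $J$ by a necessary and sufficient one, and Corollary 3.4 identifies the rings over which the internal model is always a stable scalar.

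The lower bounds are the main part of the work. They are related to the theorem of Ornstein (1962) that there are no nontrivial $L^1$ estimates between homogeneous differential operators of the same order. The proof borrows the transference method of de Leeuw (1965) and a convexity argument of Kirchheim and Kristensen (2016). It also uses widely separated frequencies to imitate martingales, as in Bourgain (1983) and in the work of Kazaniecki and Wojciechowski (2016) on Sobolev multipliers. A martingale proof of Ornstein's theorem in certain cases is given by Cassese (2025). The additional difficulty here is that the competing fractions are arbitrary, so that no homogeneity is available.

## 2. Notation, Preliminary Results and the Problem

The imaginary unit is $\mathrm i$, the standard basis vectors are $e_j$, and $|v|$ is the $\ell^1$ norm of a vector. Integrals over the torus $\mathbb T^N$ are taken with respect to normalized Lebesgue measure. Four rings of holomorphic functions on the open right half-plane $\mathbb C_+$ are used, all with complex coefficients.

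- $H^\infty$ consists of the bounded functions.
- The half-plane algebra $A(\mathbb C_+)$ consists of the functions that extend continuously to $\overline{\mathbb C_+}\cup\{\infty\}$.
- The Callier–Desoer algebra $\mathcal A$ consists of the Laplace transforms of the measures $g(t)\,dt+\sum_\nu g_\nu\delta_{\sigma_\nu}$, where $g\in L^1(0,\infty)$, $\sigma_\nu\ge0$ and $\sum|g_\nu|<\infty$.
- The Wiener algebra $\mathcal W\subset\mathcal A$ is obtained by allowing an atom only at $t=0$.

The last two are Banach algebras under the total variation norm $\|\cdot\|$. Standard facts on inner and outer functions are found in Garnett (1981), and those on Fourier series in Katznelson (2004).

**Definition 1.** Let $P\in\mathbf F^{n\times m}$ and $C\in\mathbf F^{m\times n}$. A *signal generator* is a matrix over $\mathbf F$ with $n$ rows.

1. A matrix is *stable* if its elements are in $\mathbf R$. The controller $C$ *stabilizes* $P$ if $S=(I-PC)^{-1}$ exists and $S$, $SP$, $CS$ and $(I-CP)^{-1}$ are stable.
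2. $C$ is a *robust regulator* for $(P,\Theta)$ if it stabilizes $P$, and $(I-P'C)^{-1}\Theta$ is stable for every $P'$ that it stabilizes. The pair $(P,\Theta)$ is *solvable* if it has a robust regulator.
3. Generators $\Theta$ and $\Phi$ are *equivalent for* $P$ if $(P,\Theta)$ and $(P,\Phi)$ have the same robust regulators.

**Definition 2.** The *ideal of denominators* of a matrix or a finite list $\Theta$ of fractions is the nonzero ideal
$$\mathfrak d(\Theta)=\{f\in\mathbf R\mid f\Theta\text{ is stable}\}.$$

The following form of the internal model principle is Theorem 3.1 of Laakkonen (2017) together with Theorem 4.1 of Laakkonen (2022).

**Theorem 2.1.** *If $C$ stabilizes $P$, the following are equivalent.*

1. *$C$ is a robust regulator for $(P,\Theta)$.*
2. *Equation (1) has a stable solution for every element $\theta$ of $\Theta$.*
3. *All elements of $S$ and $SP$ belong to $\mathfrak d(\Theta)$.*

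In particular $(I,\Theta)$ is always solvable, because $C=(1-f^{-1})I$ with $0\ne f\in\mathfrak d(\Theta)$ gives $S=fI$.

**Problem 1.** Given a solvable pair $(P,\Theta)$, find the least $p\ge1$ such that $\Theta$ is equivalent for $P$ to a generator $[\varphi_1I\ \cdots\ \varphi_pI]$ with $\varphi_1,\dots,\varphi_p\in\mathbf F$.

This number is called the *width* of the internal model. It is the least number of equations (1) that single out the robust regulators among the stabilizing controllers.

## 3. The Width of the Internal Model

The main result is stated first. Two periods are *commensurate* if their ratio is rational.

**Theorem 3.1.**

1. *Over any integral domain, the width is the same for all $P$ such that $(P,\Theta)$ is solvable. It equals*
$$w(\Theta)=\min\{p\ge1\mid \mathfrak d(\Theta)=\mathfrak d(\varphi_1,\dots,\varphi_p)\text{ for some }\varphi_1,\dots,\varphi_p\in\mathbf F\}.$$
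2. *If $\mathbf R=H^\infty$, then $w(\Theta)=1$ for every $\Theta$, and the fraction can be chosen as $1/d$ with $d$ stable.*
3. *If $\mathbf R=A(\mathbb C_+)$, then $w(\Theta)=1$ for every $\Theta$.*
4. *Let $\mathbf R=\mathcal A$, and let the nonzero elements of $\Theta$ be $1/(1-e^{-hs})$, where $h$ ranges over a finite nonempty set of positive periods. Then $w(\Theta)$ is the number of classes of commensurate periods in this set.*
5. *Let $\mathbf R=\mathcal A$ or $\mathbf R=\mathcal W$. For every $k\ge1$ there is a generator with $w(\Theta)=k$ and $\frac{s}{s+1}\in\mathfrak d(\Theta)$.*

The generators of item 4 cannot be regulated with a stable plant whose frequency response vanishes at infinity. Item 5 shows that large widths are not caused by this restriction, since every robust regulator for step references is also a robust regulator for those generators.

The first three items are proved in Lemmas 3.2, 3.3 and 3.5. The last two are derived from Lemmas 3.6–3.9.

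**Example 1.** Let $\theta_j=1/(1-e^{-h_js})$, $j=1,2$, with $h_1/h_2$ irrational, and let $\varphi=\theta_1+\mathrm i\theta_2$. Since $\theta_j(\mathrm i\omega)=\frac12-\frac{\mathrm i}2\cot(h_j\omega/2)$, one has $|\theta_j|\le|\varphi|+2$ almost everywhere on the imaginary axis. The functions $1-e^{-h_js}$ are outer, so $f,f\varphi\in H^\infty$ implies $f\theta_j\in H^\infty$. Thus $\varphi$ is an exact internal model for the two periods over $H^\infty$. Over $\mathcal A$, item 4 says that $\varphi$ and every other single fraction fails. It either admits a controller that is not a robust regulator for the two periods, or excludes one that is.

**Lemma 3.2.** *Let $(P,\Theta)$ be solvable. Every robust regulator for $(P,\Theta)$ is a robust regulator for $(P,\Phi)$ if and only if $\mathfrak d(\Theta)\subseteq\mathfrak d(\Phi)$.*

*Proof.* Sufficiency follows from Theorem 2.1. For necessity it may be assumed that $\mathbf R$ is not a field. Then the nonzero ideal $\mathfrak b=\mathfrak d(\Theta)\cap\mathfrak d(\Phi)$ is infinite.

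Take a robust regulator $C$ for $(P,\Theta)$ and put $Q=CS$. Then $S=I+PQ$, the matrix $QP=(I-CP)^{-1}-I$ is stable, and the elements of $S$ and $SP$ are in $\mathfrak b$. Let $f\in\mathfrak d(\Theta)$, and let $E$ be an $n\times m$ matrix with one element equal to $1$ and the others zero. For $t\in f+\mathfrak b$ put $Q_t=Q+tQEQ$ and $S_t=I+PQ_t$. The matrices $Q_t$ and $Q_tP$ are stable, and the elements of
$$S_t=S+t(S-I)EQ,\qquad S_tP=SP+t(S-I)EQP$$
are in $\mathfrak d(\Theta)$.

As a polynomial in $t$, $\det S_t$ has nonzero constant term, so $t\in f+\mathfrak b$ can be chosen with $\det S_t\ne0$. The four closed loop matrices of the controller $Q_tS_t^{-1}$ are $S_t$, $S_tP$, $Q_t$ and $I+Q_tP$. Hence it is a robust regulator for $(P,\Theta)$, and so for $(P,\Phi)$. Since $S_tP\equiv-fEQP$ modulo $\mathfrak b$ and $E$ was arbitrary, all elements of $fQP$ are in $\mathfrak d(\Phi)$.

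Finally, $\det(I+QP)=\det S\in\mathfrak b$, and $\det(I+QP)-1$ belongs to the ideal generated by the elements of $QP$. Therefore
$$f=f\det S-f\big(\det(I+QP)-1\big)\in\mathfrak d(\Phi).\qquad\square$$

This proves the first item of Theorem 3.1. From now on only the list $\theta_1,\dots,\theta_k$ of nonzero elements of $\Theta$ matters. The second item follows from the known divisibility theory of $H^\infty$ (von Renteln, 1977). The proof is included because the normalization is needed later.

**Lemma 3.3.** *Let $\mathbf R=H^\infty$ and $\vartheta=(1,\theta_1,\dots,\theta_k)$. Then $\mathfrak d(\Theta)=dH^\infty$ for some $d$ with $|d\vartheta|=1$ almost everywhere on the boundary.*

*Proof.* Write each $\theta_j$ as an outer function times a quotient of inner functions without a common inner factor. Let $b$ be the least common multiple of the inner denominators, and let $o$ be outer with boundary modulus $1/|\vartheta|$. Then $d=bo$ is in $\mathfrak d(\Theta)$. Conversely, if $f\vartheta$ is stable, then $b$ divides $f$ and $|f|/|o|=|f\vartheta|$ is bounded on the boundary. Hence $f/d\in H^\infty$. $\square$

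Lemma 3.2 also settles the problem for two general classes of rings. Recall that a GCD domain is a domain in which the intersection of any two principal ideals is principal.

**Corollary 3.4.** *Every generator is equivalent, for all plants, to one of the form $d^{-1}I$ with $0\neq d\in\mathbf R$ if and only if $\mathbf R$ is a GCD domain. Over a Krull domain every generator has width one.*

*Proof.* One has $\mathfrak d(d^{-1})=d\mathbf R$ and $\mathfrak d(a/b)=a^{-1}(a\mathbf R\cap b\mathbf R)$ for nonzero $a,b,d\in\mathbf R$. Since $\mathfrak d(\Theta)=\bigcap_j\mathfrak d(\theta_j)$, the first claim follows.

For each essential valuation $v$ of a Krull domain let $n_v=\min(0,v(\theta_1),\dots,v(\theta_k))$. Only finitely many $n_v$ are negative. The approximation theorem (Fossum, 1973) gives $\varphi\in\mathbf F$ with $v(\varphi)=n_v$ for these $v$ and $v(\varphi)\ge0$ for the others. Then $\mathfrak d(\varphi)=\mathfrak d(\Theta)$. $\square$

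Over the half-plane algebra $\mathfrak d(\Theta)$ need not be principal, but the defect can be encoded in a Blaschke product.

**Lemma 3.5.** *If $\mathbf R=A(\mathbb C_+)$, then $\mathfrak d(\Theta)=\mathfrak d(\varphi)$ for some $\varphi\in\mathbf F$.*

*Proof.* Identify $\mathbf R$ with the disc algebra by a Cayley transform. Limits at points of $\mathbb T$ are unrestricted limits from the open disc $\mathbb D$. Let $\vartheta$ and $d\in H^\infty$ be as in Lemma 3.3, and write
$$H[u](z)=\int_{\mathbb T}\frac{\eta+z}{\eta-z}\,u(\eta).$$
For $0\ne f\in\mathfrak d(\Theta)$ let $U_f\subseteq\mathbb T$ be the open set where the continuous vector $f\vartheta$ is nonzero. Put $U=\bigcup_fU_f$ and $Y=\mathbb T\setminus U$. The set $Y$ is closed and has measure zero.

First, $d$ is multiplied by a unit of $H^\infty$ so that $d\vartheta$ becomes continuous on $\mathbb D\cup U$. The function $u_f=\log|f\vartheta|$ is integrable on $\mathbb T$ and continuous on $U_f$. By Lemma 3.3, $f/d=b_f\exp H[u_f]$ with $b_f$ inner. Thus
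$$V_f:=d\vartheta\exp H[u_f]=f\vartheta/b_f$$
is bounded in $\mathbb D$. It follows that $b_f$ is bounded away from zero near each $\zeta\in U_f$, so it continues analytically across $\zeta$. Hence $V_f$ has a nonzero limit at $\zeta$. If $\zeta\in U_f\cap U_{f'}$, comparison of $V_f$ and $V_{f'}$ shows that $\exp H[u_{f'}-u_f]$ has a finite nonzero limit at $\zeta$. So $H[u_{f'}-u_f]$ has a finite limit there.

The same is then true of $H[\chi\,(u_{f'}-u_f)]$ for every smooth $\chi$ on $\mathbb T$. Indeed, for any $v\in L^1(\mathbb T)$,
$$H[\chi v](z)-\chi(z/|z|)H[v](z)=\int_{\mathbb T}\frac{(\eta+z)\big(\chi(\eta)-\chi(z/|z|)\big)}{\eta-z}\,v(\eta).$$
The kernel is uniformly bounded, so the right side has a limit at $\zeta$ by dominated convergence.

Choose a smooth, locally finite partition of unity $(\chi_\nu)$ on $U$, with $\chi_\nu$ compactly supported in some $U_{f_\nu}$. Since $\sum\chi_\nu u_{f_\nu}$ is continuous on $U$, there is a smooth real function $\sigma$ on $U$ such that $u=\sum\chi_\nu u_{f_\nu}-\sigma$ satisfies $|u|\le1$. Put $g=d\exp H[u]$. If $\zeta\in U_f$, then $u-u_f$ differs from the finite sum
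$$\sum_{\nu:\ \zeta\in\operatorname{supp}\chi_\nu}\chi_\nu(u_{f_\nu}-u_f)$$
by an integrable function that is smooth near $\zeta$. Consequently $g\vartheta=V_f\exp H[u-u_f]$ has a limit at $\zeta$. Thus $g\vartheta$ is bounded and continuous on $\mathbb D\cup U$, and $|g\vartheta|\ge e^{-1}$ on $U$.

Let $I_Y$ be the ideal of functions in $\mathbf R$ that vanish on $Y$. A function in $H^\infty$ belongs to $I_Y$ exactly when its boundary function is continuous on $U$ and tends to zero at $Y$. If $h\in I_Y$, then $hg\vartheta$ is stable. Conversely, if $f\in\mathfrak d(\Theta)$, then $h=f/g$ is in $H^\infty$. The identity $h\,g\vartheta=f\vartheta$ shows that $h$ is continuous on $U$ with $|h|\le e|f\vartheta|$, so $h\in I_Y$. Therefore $\mathfrak d(\Theta)=gI_Y$.

Take a Blaschke product $B$ with simple zeros that avoid the zeros of $g$ and accumulate exactly on $Y$, with $B=1$ if $Y$ is empty. Put $\varphi=B/g$. If $f=gh$ with $h\in I_Y$, then $f\varphi=Bh\in\mathbf R$. This shows that $\varphi\in\mathbf F$ and $\mathfrak d(\Theta)\subseteq\mathfrak d(\varphi)$. If $f\in\mathfrak d(\varphi)$, then $f\varphi$ vanishes at the zeros of $B$, and hence on $Y$. So $f/g=f\varphi/B$ belongs to $I_Y$, and $f\in\mathfrak d(\Theta)$. $\square$

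**Example 2.** The fraction in Lemma 3.5 cannot always be chosen as $1/d$ with $d$ stable. Over $A(\mathbb C_+)$, the ideal $\mathfrak d(e^{-s})$ consists of the functions that vanish at infinity. A generator $d$ of this ideal would divide $1/(s+1)$, and so would have no finite zeros. Then $\sqrt d$ would belong to the ideal, although $\sqrt d/d$ is unbounded.

The rest of this section concerns $\mathcal A$ and $\mathcal W$. The plan is to turn an equality $\mathfrak d(\theta_1,\dots,\theta_k)=\mathfrak d(\varphi_1,\dots,\varphi_p)$ into an inequality for martingales that can hold only if $p\ge k$. Write $v\in\mathbb C\times\mathbb C^k\times\mathbb C^p$ as $v=(v_0,v^a,v^c)$, where $v^a=(v_1,\dots,v_k)$, and put
$$|v|_a=|v_0|+|v^a|,\qquad |v|_c=|v_0|+|v^c|.$$

**Definition 3.** Let $\Psi:\mathbb R\to\mathbb C\times\mathbb C^k\times\mathbb C^p$ be bounded, and put $\Delta(\xi)=\sup_\omega|\Psi(\omega+\xi)-\Psi(\omega)|$.

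1. $\Psi$ is *$K$-balanced* if every finite sum
$$V(t)=\sum_{\alpha\in\mathbb Z^N}b_\alpha\Psi(\omega+\alpha\cdot\xi)e^{\mathrm i\alpha\cdot t},\tag{2}$$
where $N\ge1$, $\omega\in\mathbb R$, $\xi\in\mathbb R^N$ and $b_\alpha\in\mathbb C$, satisfies
$$K^{-1}\int_{\mathbb T^N}|V|_a\le\int_{\mathbb T^N}|V|_c\le K\int_{\mathbb T^N}|V|_a.\tag{3}$$
2. A real sequence $(\xi_n)$ *selects* the index $j\in\{1,\dots,k\}$ if $\Delta(\xi_n)\to0$ and, for every integer $r\ne0$, one has $\Psi_j(r\xi_n)\ne0$ for large $n$ and
$$\frac{(\Psi_0,\Psi^a)(r\xi_n)}{\Psi_j(r\xi_n)}\to(0,e_j).$$

The function $\Delta$ is even and subadditive. A pointwise limit of translates of a $K$-balanced function is $K$-balanced.

**Lemma 3.6.** *Let $\mathbf R=\mathcal A$ or $\mathcal W$, and suppose that $\mathfrak d(\theta_1,\dots,\theta_k)=\mathfrak d(\varphi_1,\dots,\varphi_p)$. If $d\neq0$ belongs to this ideal, then*
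$$\Psi(\omega)=(d,\ d\theta_1,\dots,d\theta_k,\ d\varphi_1,\dots,d\varphi_p)(\mathrm i\omega)\tag{4}$$
*is $K$-balanced for some $K$.*

*Proof.* The ideal is complete in the norm $\|f\|+\sum_j\|f\theta_j\|$. Indeed, if $f_n\to f$ and $f_n\theta_j\to g_j$ in $\mathbf R$, then $f\,(d\theta_j)=dg_j$, so $f\theta_j=g_j$. It is likewise complete in the norm $\|f\|+\sum_l\|f\varphi_l\|$. Both norms dominate $\|f\|$, so the closed graph theorem shows that they are equivalent with some constant $K$.

Apply this to $f=dx_\tau$, where $x_\tau\in\mathcal W$ is the Laplace transform of
$$\tau^{-1}\mathbf 1_{[0,\tau]}(t)\sum_\alpha b_\alpha e^{\mathrm i(\omega+\alpha\cdot\xi)t}.$$
Let $g\in\mathbf R$ be the transform of a measure $\mu$, and let $y(t)=\mathbf 1_{[0,\tau]}(t)e^{\mathrm i\lambda t}$ with $\lambda$ real. As $\tau\to\infty$,
$$\|\mu*y-g(\mathrm i\lambda)y\|_{L^1}\le2\int\min(\sigma,\tau)\,d|\mu|(\sigma)=o(\tau).$$
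If the coordinates of $\xi$ are rationally independent, this estimate and the equidistribution of the flow $t\mapsto t\xi$ in $\mathbb T^N$ give
$$\lim_{\tau\to\infty}\|gx_\tau\|=\int_{\mathbb T^N}\Big|\sum_\alpha b_\alpha\, g\big(\mathrm i(\omega+\alpha\cdot\xi)\big)e^{\mathrm i\alpha\cdot t}\Big|.$$
Taking $g=d$, $d\theta_j$ and $d\varphi_l$ proves (3) for such $\xi$. These vectors are dense and $\Psi$ is continuous, so (3) holds for all $\xi$. $\square$

The definition of a selecting sequence says nothing about the unknown part $\Psi^c$, which may behave differently at different harmonics $r\xi_n$. The next lemma removes this dependence on $r$.

**Lemma 3.7.** *Let $\Psi$ be $K$-balanced, and suppose that some sequence selects $j$. Then there are $\rho_j\in\mathbb C^p$ and a sequence $(\xi'_n)$ selecting $j$ such that*
$$\Psi(r\xi'_n)/\Psi_j(r\xi'_n)\to(0,e_j,\rho_j)\qquad\text{for every integer }r\ne0.$$

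*Proof.* Let $(\xi_n)$ select $j$. A sum (2) with one term gives $|\Psi|_c\le K|\Psi|_a$ pointwise. After passing to a diagonal subsequence, the limits
$$\gamma(r)=\lim_n\Psi^c(r\xi_n)/\Psi_j(r\xi_n)$$
therefore exist for all $r\ne0$. For a trigonometric polynomial $u$, use (3) with $N=1$, $\omega=0$, $\xi=\xi_n$, $b_0=0$ and $b_r=\hat u(r)/\Psi_j(r\xi_n)$. In the limit,
$$\int_{\mathbb T}\Big|\sum_{r\ne0}\gamma(r)\hat u(r)e^{\mathrm irt}\Big|\le K\|u-\hat u(0)\|_{L^1}\le2K\|u\|_{L^1}.$$
Letting $u$ run through the Fejér kernels and taking a weak\* limit gives a $\mathbb C^p$-valued measure $\mu$ on $\mathbb T$ with $\hat\mu(r)=\gamma(r)$ for $r\neq0$. Split it into discrete and continuous parts, $\mu=\mu_d+\mu_c$, and put $\rho_j=\mu_d(\mathbb T)$.

Fix a positive integer $M$, and consider the positive integers $q$ such that
$$|\hat\mu_d(rq)-\rho_j|<\tfrac1{2M}\qquad(0<|r|\le M).$$
They include all $q$ for which $e^{\mathrm iqt}$ is sufficiently close to $1$ at a suitable finite set of atoms $t$. Such $q$ have bounded gaps, and hence positive lower density. By Wiener's theorem, the averages of $|\hat\mu_c|^2$ over the integers in $[-N,N]$ tend to zero. So the $q$ with $|\hat\mu_c(rq)|\ge\frac1{2M}$ for some $0<|r|\le M$ have density zero. Thus there is a positive integer $q_M$ with
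$$|\gamma(rq_M)-\rho_j|<1/M\qquad(0<|r|\le M).$$

Put $\xi'_M=q_M\xi_n$, where $n$ is so large that $q_M\Delta(\xi_n)<1/M$ and that $\Psi(r\xi'_M)/\Psi_j(r\xi'_M)$ is within $1/M$ of $(0,e_j,\gamma(rq_M))$ for $0<|r|\le M$. This sequence has the required properties. $\square$

A *coordinate martingale* will mean a function on some $\mathbb T^N$ of the form
$$G(t)=\sum_{\nu=1}^Ng_\nu(t_1,\dots,t_\nu)\,e_{j(\nu)}\in\mathbb C^k,\tag{5}$$
where each $g_\nu$ is integrable and has mean zero in $t_\nu$. The next lemma is a martingale form of Ornstein's non-inequality. The induction in its proof is the argument of Kirchheim and Kristensen (2016), specialized to separately convex functions.

**Lemma 3.8.** *Let $\rho\in\mathbb C^{p\times k}$. If $\int|G|\le K\int|\rho G|$ for all coordinate martingales, then $\rho$ is injective.*

*Proof.* Suppose that $\rho x=0$ with $x\ne0$, and let $X=\operatorname{diag}(x)$. For $y\in\mathbb R^k$ define
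$$\Gamma(y)=K|\rho Xy|-|Xy|,\qquad B(y)=\inf_G\int\Gamma(y+G),$$
where the infimum is over real coordinate martingales. The function $\Gamma$ is positively homogeneous of degree one and Lipschitz, say with constant $L$. Since $XG$ is a coordinate martingale, $\int\Gamma(G)\ge0$. Hence $-L|y|\le B(y)\le\Gamma(y)$, and $B$ is also positively homogeneous and $L$-Lipschitz.

Let $\chi$ equal $1$ on one half of $\mathbb T$ and $-1$ on the other. If $G^\pm$ are real coordinate martingales and $\tau\in\mathbb R$, then
$$\tau\chi(t_0)e_j+\tfrac{1+\chi(t_0)}2\,G^+(t')+\tfrac{1-\chi(t_0)}2\,G^-(t'')$$
is a real coordinate martingale in the variables $(t_0,t',t'')$. Taking infima over $G^\pm$ gives $2B(y)\le B(y+\tau e_j)+B(y-\tau e_j)$. Thus $B$ is convex in each variable separately.

Next it is shown by induction on $k$ that every positively homogeneous, Lipschitz, separately convex function $B$ on $\mathbb R^k$ dominates a linear function. The case $k=0$ is trivial. For $0<\tau<\sigma$, convexity and homogeneity give
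$$B(y+\tau e_k)\le(1-\tau/\sigma)B(y)+\tau B(y/\sigma+e_k).$$
Letting $\sigma\to\infty$ yields $B(y+\tau e_k)\le B(y)+\tau B(e_k)$. So $B(y+\tau e_k)-\tau B(e_k)$ is nonincreasing in $\tau\geq 0$, and it is at least $-L|y|$. Its limit $B_\infty(y)\le B(y)$ is again positively homogeneous, Lipschitz and separately convex. Moreover,
$$B_\infty(y+\sigma e_k)=B_\infty(y)+\sigma B(e_k)\qquad(\sigma\in\mathbb R).$$
If $\ell$ is a linear minorant of $B_\infty$ on $\mathbb R^{k-1}\times\{0\}$, then $\ell(y_1,\dots,y_{k-1})+y_kB(e_k)$ is a linear minorant of $B$. This completes the induction.

In particular $B(y)+B(-y)\ge0$ for all $y$. For $y=(1,\dots,1)$ this contradicts $B(\pm y)\le\Gamma(\pm y)=-|x|<0$. $\square$

**Lemma 3.9.** *If $\Psi$ is $K$-balanced and every $j\in\{1,\dots,k\}$ is selected by some sequence, then $p\ge k$.*

*Proof.* Let $\rho$ be the matrix whose columns are the vectors $\rho_j$ of Lemma 3.7. By Lemma 3.8 it is enough to prove $\int|G|\le K\int|\rho G|$ for every $G$ of the form (5). By Fejér approximation, the $g_\nu$ may be assumed to be trigonometric polynomials of degree at most $M$ in each variable. If $\hat g_\nu(\alpha)\ne0$, then $\alpha_\nu$ is the last nonzero coordinate of $\alpha\in\mathbb Z^N$. In particular, the $g_\nu$ have disjoint spectra.

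Fix $\varepsilon>0$ and consider the open sets
$$\Omega_j=\{v\mid v_j\ne0,\ |v/v_j-(0,e_j,\rho_j)|<\varepsilon\}.$$
Choose $\xi_\nu\in\mathbb R$ and $\delta_\nu>0$ in the order $\nu=N,N-1,\dots,1$ as follows. By Lemma 3.7 there is $\xi_\nu$ such that
$$\Psi(r\xi_\nu)\in\Omega_{j(\nu)}\quad(0<|r|\le M),\qquad NM\Delta(\xi_\nu)<\delta_\lambda\quad(\lambda>\nu).$$
Then take $\delta_\nu$ so small that the balls of radius $\delta_\nu$ around these $2M$ points lie in $\Omega_{j(\nu)}$.

Put $\xi=(\xi_1,\dots,\xi_N)$. If $\hat g_\nu(\alpha)\ne0$, then
$$|\Psi(\alpha\cdot\xi)-\Psi(\alpha_\nu\xi_\nu)|\le M\sum_{\lambda<\nu}\Delta(\xi_\lambda)<\delta_\nu,$$
so $\Psi(\alpha\cdot\xi)\in\Omega_{j(\nu)}$. In (2) take $\omega=0$, take $b_\alpha=\hat g_\nu(\alpha)/\Psi_{j(\nu)}(\alpha\cdot\xi)$ for these $\alpha$, and let all other coefficients be zero. Then
$$\sup_t\big|V(t)-(0,G(t),\rho G(t))\big|\le\varepsilon\sum_{\nu,\alpha}|\hat g_\nu(\alpha)|.$$
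The desired inequality follows from (3) as $\varepsilon\to0$. $\square$

*Proof of item 4 of Theorem 3.1.* Let there be $k$ classes. The periods in class $j$ are positive integer multiples of some $T_j>0$. Put $z=e^{-T_js}$, and let $q_j(z)$ be the least common multiple of the polynomials $1-z^{h/T_j}$, where $h$ runs through the class. Their reciprocals generate the $\mathbb C[z]$-module $q_j^{-1}\mathbb C[z]$. Hence
$$\mathfrak d(\Theta)=\mathfrak d(\theta_1,\dots,\theta_k),\qquad\theta_j=1/q_j(e^{-T_js}),$$
and $w(\Theta)\le k$. Note that $q_j(1)=0$ and that all zeros of $q_j$ are roots of unity.

Suppose that this ideal equals $\mathfrak d(\varphi_1,\dots,\varphi_p)$. With $d=\prod_jq_j(e^{-T_js})$, the function $\Psi$ in (4) is $K$-balanced. By the Riemann–Lebesgue lemma it is the sum of a function that vanishes at infinity and an almost periodic function
$$\widetilde\Psi(\omega)=\sum_\nu c_\nu e^{-\mathrm i\sigma_\nu\omega},\qquad\sum_\nu|c_\nu|<\infty.$$
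The first $1+k$ components of $\Psi$ and $\widetilde\Psi$ coincide.

Fix $j$. By simultaneous Diophantine approximation there are positive integers $N_n\to\infty$ such that $\xi_n=2\pi N_n/T_j$ satisfies $e^{-\mathrm i\sigma_\nu\xi_n}\to1$ for every $\nu$. Then $\widetilde\Psi(\cdot+\xi_n)\to\widetilde\Psi$ uniformly. Consequently $\Psi(\cdot+\xi_n)\to\widetilde\Psi$ pointwise, so $\widetilde\Psi$ is $K$-balanced.

At $s=\mathrm ir\xi_n$, where $r\ne0$ is an integer, one has $e^{-T_js}=1$. For $l\ne j$ the number $e^{-T_ls}$ is not a root of unity, because $T_l/T_j$ is irrational. Thus $d$ and all $d\theta_l$ with $l\neq j$ vanish at this point, whereas $d\theta_j$ does not. The sequence $(\xi_n)$ therefore selects $j$ for $\widetilde\Psi$. Since $j$ was arbitrary, Lemma 3.9 gives $p\ge k$. $\square$

*Proof of item 5 of Theorem 3.1.* Let $\Theta=[\theta_1I\ \cdots\ \theta_kI]$, where, with principal logarithms,
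$$\theta_j(s)=\exp\psi_j(\Lambda(s)),\qquad\psi_j(z)=\frac z3\cos\Big(\log z-\frac{2\pi j}k\Big),\qquad\Lambda(s)=\log\Big(e+\frac1s\Big).$$
These are fractional integrators whose orders oscillate slowly as $s\to0$, so that each in turn dominates the others.

First it is checked that $a_j=d\theta_j\in\mathcal W$ for $d=s/(s+1)$. On $\overline{\mathbb C_+}\setminus\{0\}$ one has $\operatorname{Re}\Lambda\ge1$ and $|\operatorname{Im}\Lambda|<\pi/2$. The derivative $\psi_j'$ is bounded in the right half-plane. Hence $\psi_j(\Lambda)=\psi_j(\operatorname{Re}\Lambda)+O(1)$, and $\theta_j=O(1+|s|^{-1/3})$. Since $\Lambda'=-1/(s(es+1))$, it follows that
$$a_j'(s)=O\Big(\frac{1+|s|^{-1/3}}{|s+1|^2}\Big).$$
Moreover, $a_j$ is bounded in $\mathbb C_+$ and holomorphic at infinity. So both $a_j-a_j(\infty)$ and its derivative are in $H^2(\mathbb C_+)$. By the Paley–Wiener theorem, $a_j-a_j(\infty)$ is the Laplace transform of a function $g$ with $(1+t)g\in L^2(0,\infty)$. Thus $g\in L^1$ and $a_j\in\mathcal W$. In both rings, therefore, $\theta_j\in\mathbf F$, $d\in\mathfrak d(\Theta)$ and $w(\Theta)\le k$.

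Suppose that $\mathfrak d(\Theta)=\mathfrak d(\varphi_1,\dots,\varphi_p)$, and define $\Psi$ by (4). Fix $j$, and put $\lambda_n=\exp(2\pi(n+j/k))$ and $\xi_n=e^{-\lambda_n}$. Since $\Psi$ is uniformly continuous, $\Delta(\xi_n)\to0$. For a fixed integer $r\ne0$ one has $\Lambda(\mathrm ir\xi_n)=\lambda_n+O(1)$, so
$$\log|\theta_l(\mathrm ir\xi_n)|=\frac{\lambda_n}3\cos\frac{2\pi(j-l)}k+O(1)\qquad(l=1,\dots,k).$$
Along these points, $1/\theta_j\to0$ and $\theta_l/\theta_j\to0$ for $l\ne j$. Hence $(\xi_n)$ selects $j$, and Lemmas 3.6 and 3.9 give $p\ge k$. $\square$

## 4. Concluding Remarks

For a solvable problem, the robust regulators determine the ideal of denominators of the signal generator and are determined by it. The failure of the Bezout property does not by itself prevent a description by one fraction. For the rings studied here the answer follows the notion of stability: one fraction suffices in $H^\infty$ and $A(\mathbb C_+)$, which carry the supremum norm, and no fixed number suffices in $\mathcal A$ and $\mathcal W$, which carry the total variation norm of the impulse response. The results for $\mathcal A$ pass to the weighted algebras $\mathcal A(\beta)$ by a shift of $s$. A formula for the width of an arbitrary generator over $\mathcal A$ or $\mathcal W$ was not obtained and is a topic for further work.
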